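\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\La}{\mathcal{L}_{\mathrm{align}}}
\newcommand{\greg}{\gamma_{\mathrm{reg}}}

\title{Same-Class Pairs: A Short Proof of the\\ Transferability Bound for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning trains an encoder to give similar features to two random views of one sample. The main theorem of Zhao et al.\ (2023) bounds the risk of the best linear classifier on the augmented distribution in terms of the alignment loss, the concentration of the augmentation and the separation of the class centers. Its proof relies on an earlier analysis of the worst pair of views of each sample. In this paper, we give a short, self-contained proof that uses only averages. One conditioning step bounds the distance between features of the same class, and one explicit classifier turns that distance into a risk bound. The argument needs no parametrization of the transformations, no lower bound on the class probabilities and no linear independence of the centers. It also gives a bound that is linear in the alignment loss. Finally, we show that a support condition left implicit in the original statement cannot be dropped, and that one of its constants has to depend on the augmentation.
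\end{abstract}

\section{Introduction}

An encoder trained by contrastive learning never sees a label. It is asked to align views of the same \emph{sample}, whereas a downstream classifier needs it to align samples of the same \emph{class}. A guarantee for contrastive learning has to pass from the first kind of alignment to the second.

\citet[Theorem 3.2]{zhao2023} give such a guarantee as the main result of their transferability analysis. Their proof has five steps. The first is a tail bound for the distance between the two farthest views of a sample, obtained by discretizing the parameters of the transformations. The second converts it into a bound on the spread of each class. These two steps are imported from \citet[Theorem 2 and Lemma B.1]{huang2023}. The remaining steps decompose the risk of a linear classifier, bound the length of every class center from below, and estimate the pseudo-inverse of the matrix of centers.

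In this paper, we prove the theorem from the definitions in two steps. Let $Z$ and $Z'$ be the features of two independent augmented samples of the same class. We show that
\[
\text{risk}\ \lesssim\ \E\|Z-Z'\|^2\ \lesssim\ \text{alignment loss}+\text{augmentation error}.
\]
For the first inequality, we pad the class centers to unit length with extra coordinates, so their lengths never have to be estimated. For the second, we join two samples through \emph{random} views conditioned to be close. Conditioning on an event of probability $q$ multiplies the expectation of a nonnegative variable by at most $1/q$, and this fact replaces the supremum over views, the discretization and the tail bound. The whole proof is in Appendix~\ref{app:main}, and uses no result from either paper.

\subsection*{Related Work}

\paragraph{Concentration of augmented data.}
The $(\sigma,\delta)$ condition is due to \citet{huang2023}, as is the idea of comparing two samples in three steps through a pair of nearby views. We keep that path and change how its middle points are chosen. \citet{duan2024} and \citet{jiao2025} use the same framework to bound misclassification rates under distribution shift. \citet{wang2026} record a short bound on within-class discrepancy under the $(\sigma,\delta)$ condition, but assume that \emph{all} views of a sample have close features. The bound of \citet{cui2025} likewise retains a maximum over views. We know of no earlier proof of the theorem of \citet{zhao2023} other than the original one.

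\paragraph{Alignment and within-class variance.}
Independent pairs from one class are the positive pairs in the model of \citet{arora2019}. \citet{wang2022} and \citet{zhang2025} control within-class variance by following paths of overlapping views, and \citet{haochen2023} take an inequality between variance and alignment as an assumption. Lemma~\ref{lem:pair} is an inequality of this kind with an additive error. Its proof is in the spirit of the path method for Poincar\'e inequalities \citep{diaconis1991}.

\paragraph{Classifiers built from class centers.}
We take from \citet{zhao2023} the use of a pseudo-inverse controlled by diagonal dominance. Padding vectors to a common length is a standard device, used for example in inner product search \citep{neyshabur2015}. Here we apply it to the centers before inverting.

\section{Problem Formulation}\label{sec:problem}

The data space $\gX$ carries a distance $d$ and a distribution $\gD$. It is partitioned into $K\ge2$ classes $C_1,\dots,C_K$ of positive probability. Let $\gA$ be a set of transformations $A\colon\gX\to\gX$ and let $\pi$ be a distribution on $\gA$. The augmented distribution $\gD_\pi$ is the law of $AX$ for independent $X\sim\gD$ and $A\sim\pi$. All sets and maps, including $(A,x)\mapsto Ax$, are taken to be measurable.

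An encoder is an $L$-Lipschitz map $f\colon\gX\to\sR^m$ with $\|f(x)\|=1$ for all $x$, where $L>0$ is fixed. Its alignment loss is
\[
\La:=\E_{X\sim\gD}\,a(X),\qquad a(x):=\E_{(A_1,A_2)\sim\pi^2}\|f(A_1x)-f(A_2x)\|^2 .
\]
Let $Z$ be the feature of a sample from $\gD_\pi$ and let $Y$ be its class. The risk, the class centers and their largest correlation are
\[
\gR(f;\gD_\pi):=\min_{h\in\sR^{K\times m}}\E\|hZ-e_Y\|^2,\qquad
\mu_k:=\E[Z\mid Y=k],\qquad
\rho:=\max_{k\ne k'}|\mu_k^\top\mu_{k'}|,
\]
where $e_1,\dots,e_K$ is the standard basis of $\sR^K$. We work under two standing conditions.
\begin{itemize}
\item[(A1)] Transformations preserve labels: $A(C_k)\subseteq C_k$ for all $A\in\gA$ and all $k$.
\item[(A2)] The distribution $\pi$ has full support: $\pi\{A: d(Ax,A_0x)\le r\}>0$ for all $x\in\gX$, $A_0\in\gA$ and $r>0$.
\end{itemize}
\citet{zhao2023} do not list these in their statement, but their proof uses both. It gives each view the label of its original, which is (A1). It also invokes Theorem 2 of \citet{huang2023}, which is stated for the following special case of (A2).

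\begin{example}\label{ex:uniform}
With probability $1/2$, draw $A$ uniformly from $N$ discrete transformations. Otherwise take $A=A_\theta$ with $\theta$ uniform on $[0,1]^n$, where $\theta\mapsto A_\theta x$ is $M$-Lipschitz for every $x$. Each parameter lies in a subcube of side $\min\{1,r/(M\sqrt n)\}$, so the probability in (A2) is at least
\[
b(r):=\tfrac12\min\big\{1/N,\ (r/(M\sqrt n))^n\big\}.
\]
\end{example}

\section{Transferability Analysis: A Proof through Same-Class Pairs}\label{sec:main}

This section states the two inequalities and the theorem that follows from them. We first recall the hypothesis on the augmentation.

\begin{definition}[$(\sigma,\delta)$-transformation; \citealp{huang2023,zhao2023}]
Let $\sigma\in(0,1]$ and $\delta>0$. We call $\gA$ a $(\sigma,\delta)$-transformation if each class has a subset $C_k^0\subseteq C_k$ with $\gD(C_k^0)\ge\sigma\gD(C_k)$ such that
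\[
\inf_{A,A'\in\gA}d(Ax,A'x')\le\delta\qquad\text{for all }x,x'\in C_k^0 .
\]
\end{definition}

The error term that \citet{zhao2023} attach to this condition is
\[
\tau:=4(1-\sigma)+\sigma L\delta .
\]

Both inequalities concern a \emph{same-class pair}. Draw a label $Y$ with $\sP(Y=k)=\gD(C_k)$, draw $X,X'$ independently from $\gD(\cdot\mid C_Y)$, and draw $A,A'\sim\pi$ independently of each other and of the data. Set
\[
Z:=f(AX),\qquad Z':=f(A'X').
\]
Each of $X$ and $X'$ has law $\gD$, and by (A1) the pair $(Z,Y)$ has the same law as in Section~\ref{sec:problem}.

\begin{lemma}\label{lem:probe}
If $\lambda:=1-(K-1)\rho>0$, then $\gR(f;\gD_\pi)\le\lambda^{-1}\,\E\|Z-Z'\|^2$.
\end{lemma}

To bound the right-hand side, we measure how often two samples produce nearby views. Let
\[
w(x,x'):=\pi^2\{(A,A'): d(Ax,A'x')<2\delta\},
\]
and call $q\in(0,1]$ an \emph{overlap level} if $\sP(w(X,X')<q)\le\tau$. This notion does not depend on the choice of encoder.

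\begin{lemma}\label{lem:pair}
Every $(\sigma,\delta)$-transformation has an overlap level. If $q$ is one and $\tau<1$, then every encoder satisfies
\[
\E\|Z-Z'\|^2\le 6\La/q+16\tau .
\]
\end{lemma}

Chaining the two lemmas gives the theorem of \citet{zhao2023}, with absolute constant $c=16$.

\begin{theorem}\label{thm:main}
Let $\gA$ be a $(\sigma,\delta)$-transformation and let $q$ be an overlap level. Fix constants $c_1\ge q^{-1/2}$ and $c_2\ge K-1$, and put
\[
\greg:=1-c_1\La^{1/4}-\tau-c_2\max_{k\ne k'}|\mu_k^\top\mu_{k'}| .
\]
Then every encoder with $\greg>0$ satisfies, with $c=16$,
\begin{equation}\label{eq:main}
\gR(f;\gD_\pi)\le c\,\greg^{-1}\big(\La^{1/4}+\tau\big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:main}
(a) The original statement also assumes that the centers are linearly independent, which we do not need. It leaves $c_1$ and $c_2$ unspecified. Its proof takes $c_2=K$ and lets $c_1$ grow as the smallest class probability shrinks.

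(b) In Example~\ref{ex:uniform} the constant $c_1$ is explicit. Any $x,x'\in C_k^0$ have views at distance less than $3\delta/2$, so $w(x,x')\ge b(\delta/4)^2$. The remaining pairs have probability at most $2(1-\sigma)\le\tau$. Hence $q=b(\delta/4)^2$ is an overlap level, and we may take
\[
c_1=2\max\{N,t^{-n}\},\qquad t:=\delta/(4M\sqrt n),
\]
whatever the class probabilities. The same factor $1/q=4\max\{N^2,t^{-2n}\}$ occurs in Theorem 2 of \citet{huang2023} at mesh size $t$, and is absorbed into an unnamed constant by \citet{zhao2023}.

(c) Whenever $\tau<1$ and $(K-1)\rho<1$, the lemmas give the stronger bound
\begin{equation}\label{eq:linear}
\gR(f;\gD_\pi)\le\frac{6\La/q+16\tau}{1-(K-1)\rho}.
\end{equation}

(d) \citet{zhao2023} state the theorem for the square loss, but their appendix computes with the unsquared loss $\|hZ-e_Y\|$. Theorem~\ref{thm:main} holds for that loss too, with the same classifier and constants.
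\end{remark}

\section{Limitation of the Bound: The Role of the Augmentation Distribution}\label{sec:limit}

The $(\sigma,\delta)$ condition says that nearby views exist, while the alignment loss only sees the views that $\pi$ samples. Condition (A2) and the constant $c_1$ connect the two. A single example shows that every proof of \eqref{eq:main} needs such a connection.

\begin{proposition}\label{prop:limit}
There is a two-class problem satisfying (A1), with $L=2$, in which $\gA$ is a $(1,\delta)$-transformation for all $\delta>0$ and the following hold for every $c>0$.
\begin{itemize}
\item[(a)] For some $\delta$ and some $\pi$ violating (A2), the bound \eqref{eq:main} fails for all $c_1,c_2$.
\item[(b)] There is a $\delta$ such that, for all $c_1,c_2$, the bound fails for some $\pi$ as in Example~\ref{ex:uniform}.
\item[(c)] There is a $\pi$ as in Example~\ref{ex:uniform} such that, for all $c_1,c_2$, the bound fails for all small $\delta$.
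\end{itemize}
In each case it fails for an encoder with linearly independent centers and $\greg>0$.
\end{proposition}

Thus the original statement would be false if it were read as allowing an arbitrary $\pi$. Moreover, even in the sampling model behind the original proof, an absolute $c$ forces $c_1$ to depend on both $\pi$ and $\delta$, as it does in Theorem~\ref{thm:main}.

\clearpage
\appendix
\begin{center}\Large Appendix\end{center}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:probe}]
Let $U$ be the matrix whose columns are the unit vectors
\[
u_k:=\big(\mu_k,\ \sqrt{1-\|\mu_k\|^2}\;e_k\big)\in\sR^{m}\times\sR^K .
\]
The matrix $U^\top U$ has unit diagonal and off-diagonal entries $\mu_k^\top\mu_{k'}$, so by diagonal dominance its eigenvalues are at least $\lambda$. Hence $H:=(U^\top U)^{-1}U^\top$ satisfies $Hu_k=e_k$ and $\|H\|_{\mathrm{op}}^2\le1/\lambda$. For the classifier $hz:=H(z,0)$,
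\[
\lambda\,\E\|hZ-e_Y\|^2\le\E\|(Z,0)-u_Y\|^2=2-2\,\E[Z^\top\mu_Y]=\E\|Z-Z'\|^2,
\]
where the last equality uses $\E[Z'\mid Z,Y]=\mu_Y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Any $x,x'\in C_k^0$ have views at distance less than $2\delta$, so $w(x,x')>0$ by (A2). As $q\downarrow0$, therefore,
\[
\sP(w(X,X')<q)\to\sP(w(X,X')=0)\le2(1-\sigma)<\tau,
\]
and an overlap level exists.

Fix $x,x'$ with $w(x,x')\ge q$. Independently of $(A,A')$, draw $(B,B')$ from $\pi^2$ conditioned on $d(Bx,B'x')<2\delta$. The laws of $B$ and $B'$ are each at most $\pi/q$. Along the path $Ax,\,Bx,\,B'x',\,A'x'$, the inequality $\|v_1+v_2+v_3\|^2\le3\sum_i\|v_i\|^2$ then gives
\begin{equation}\label{eq:path}
\E\|f(Ax)-f(A'x')\|^2\le3\Big(\frac{a(x)}{q}+(2L\delta)^2+\frac{a(x')}{q}\Big).
\end{equation}
The pairs with $w<q$ have probability at most $\tau$, and for them the left side is at most $4$. Averaging over $(X,X')$ yields
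\[
\E\|Z-Z'\|^2\le6\La/q+12(L\delta)^2+4\tau .
\]
Finally, $\tau<1$ is a convex combination of $4$ and $L\delta$, so $(L\delta)^2\le L\delta\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\greg>0$, we have $\tau<1$ and $\lambda\ge\greg>0$, so the two lemmas give \eqref{eq:linear}. We also have $\La^{1/2}<q\le1$, so $\La/q\le\La^{1/2}\le\La^{1/4}$. Hence $\gR(f;\gD_\pi)\le\greg^{-1}(6\La^{1/4}+16\tau)$.
\end{proof}

The theorem is now proved. The next argument concerns only its variant for the unsquared loss.

\begin{proof}[Proof of Remark \ref{rem:main}(d)]
Put $\Delta:=\E\|Z-Z'\|$. The classifier above satisfies
\[
hZ-e_Y=h(Z-\mu_Y)-(1-\|\mu_Y\|^2)\,(U^\top U)^{-1}e_Y .
\]
Jensen's inequality gives $\E\|Z-\mu_Y\|\le\Delta$, and $\E(1-\|\mu_Y\|^2)=\frac12\E\|Z-Z'\|^2\le\Delta$. As $\greg\le\lambda\le1$, it follows that $\E\|hZ-e_Y\|\le2\Delta/\greg$. Apply Cauchy--Schwarz and \eqref{eq:path} on the event $w(X,X')\ge q$, and use $\|Z-Z'\|\le2$ on its complement. With $\La/q\le\La^{1/2}$, this gives
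\[
\Delta\le(6\La/q+12\tau^2)^{1/2}+2\tau\le3\La^{1/4}+6\tau.\qedhere
\]
\end{proof}

\section{Proof in Section \ref{sec:limit}}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $C_k=\{k\}\times[-1,1]\subset\sR^2$ for $k=1,2$, with the Euclidean distance, and let $\gD$ be uniform on the four points $(k,\pm1)$. Let $\gA$ consist of the maps $A_r(k,s)=(k,rs)$ for $r\in[0,1]$. They preserve labels, and $A_0$ collapses each class to a point, so $\gA$ is a $(1,\delta)$-transformation for every $\delta>0$.

Let $\pi_*$ be the point mass at $r=1$. Under $\pi_n$, take $r=1$ with probability $1/2$, and otherwise take $r=\max_i\theta_i$ with $\theta$ uniform on $[0,1]^n$. Then $\pi_n$ is an instance of Example~\ref{ex:uniform} with $N=M=1$.

For $\varepsilon\in(0,1)$, set $\delta=\varepsilon^3$ and
\[
f(k,s):=Q_{\varphi(s)}e_k,\qquad\varphi(s):=\max\{-\varepsilon,\min\{s,\varepsilon\}\},
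\]
where $Q_\varphi$ is the rotation of $\sR^2$ by the angle $\varphi$. This encoder is $2$-Lipschitz, and $\tau=2\varepsilon^3$. Let $p:=\pi(r<\varepsilon)$, which is $0$ for $\pi_*$ and $\varepsilon^n/2$ for $\pi_n$. The angles of two views of a sample differ by at most $\varepsilon$, and they agree unless one view has $r<\varepsilon$. Thus $\La\le2p\varepsilon^2$.

Under $\gD_\pi$, the angle $\varphi$ is symmetric and independent of $Y$. Hence $\E Q_\varphi=\alpha I$ with $\alpha:=\E\cos\varphi>0$. The centers $\mu_k=\alpha e_k$ are linearly independent and $\rho=0$. The risk of a classifier $h$ is $\frac12\E\|hQ_\varphi-I\|_F^2=\frac12\E\|h-Q_\varphi^\top\|_F^2$, which is smallest at $h=\alpha I$. Therefore
\[
\gR(f;\gD_\pi)=1-\alpha^2\ge1-\alpha\ge(1-p)(1-\cos\varepsilon)\ge\varepsilon^2/6 .
\]

(a) Under $\pi_*$ we have $\La=0$. For all $c_1,c_2$, the right side of \eqref{eq:main} is $2c\varepsilon^3/(1-2\varepsilon^3)$. Choose $\varepsilon$ so small that $\greg=1-2\varepsilon^3>0$ and this value is less than $\varepsilon^2/6$.

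(b) Keep that $\varepsilon$ and take $\pi_n$ with $n\to\infty$. Then $\La\to0$, so for fixed $c_1,c_2$ both $\greg$ and the right side tend to their values in (a).

(c) Take $\pi_7$ and let $\varepsilon\to0$. Then $\La\le\varepsilon^9$ and $\greg\to1$, so the right side is $O(\varepsilon^{9/4})$. This is eventually less than $\varepsilon^2/6$.
\end{proof}

\end{document}
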